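# How Long Can a Threshold Shortlist Stay Ahead of the Runners-Up Rule?

Claude

*Autonomous unpublished manuscript*

## Abstract

A second stage for Best-of-N can spend $k$ calls on the candidates ranked just below the pick, or the same expected number on those above a proxy-score threshold. The first rule wins in recent measurements, yet at a given budget the second can gain nearly three times as much. How long can such a lead last as the budget grows? We answer for i.i.d. draws, with no assumption on how proxy and gold are related. Summed with weights $1/N$ over any range of budgets, the threshold's lead is at most the value of one more call at the last budget. For a gold in $[0,1]$, the largest lead it can hold at every budget from $A$ to $B$ is asymptotic to $C_k/\ln^2(B/A)$, with an explicit constant and $C_1\approx0.58$. For a gold that is bounded below or symmetric, some proxy keeps the threshold ahead at all large budgets if and only if $\sum_N 1/(N\,m(N))$ converges, where $m(N)$ is one plus the expected largest absolute gold in the draw. A permanent lead is therefore impossible for Gaussian and exponential golds, and possible for every Weibull gold of shape below one.

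## 1 Introduction

A shortlist can be cut by rank or by score. The *runners-up rule* cuts by rank: it keeps the Best-of-N pick as a fallback and verifies the next $k$ candidates. A *threshold shortlist* cuts by score, so it spends more calls on draws with many high-scoring candidates and fewer on the rest. Anonymous (2027) compare the two at equal expected calls and find the runners-up rule ahead in all 54 of their benchmark medians. At a single budget this ordering can fail badly (Proposition 3.1). But one generator and one reward model determine the results at all budgets together. Over how many budgets can the threshold stay ahead?

We answer with a potential function, the *debt*, which must rise from one budget to the next whenever the threshold leads. The threshold profits only if a call on a higher-scoring candidate is worth more. Larger budgets move both lists to higher scores, so a lasting lead needs ever more valuable calls. Under a bounded gold, valuable calls succeed often, which makes the threshold's extra calls redundant. This redundancy grows as the square of the debt and eventually ends the lead. A heavy-tailed gold can avoid it, because a call can then be valuable while rarely succeeding.

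**Contributions.**

- **A bound across budgets.** For every proxy and gold, the threshold's harmonically weighted lead is at most the value of one more call. The bound is non-asymptotic and does not grow with the number of budgets (Theorem 3.2).
- **The exact rate for bounded golds.** Every lead is eventually repaid. We determine the largest lead sustainable over a long range of budgets, including its leading constant (Theorem 4.1).
- **A tail test for a permanent lead.** One series in the gold's marginal law decides whether any proxy can keep the threshold ahead forever. No regularity of the tail is assumed (Theorem 5.1).

## 2 Related Work and Positioning

**Thresholds and ranks.** The two rules and their matching by calls are those of Anonymous (2027), whose comparison is empirical. Dorner et al. (2026) prove that rejection sampling, a threshold rule, is at least as accurate as Best-of-N at equal expected generations when the ROC curve is concave. Dughmi et al. (2026) show that a threshold is optimal for sequential search with a known success function. They also show that verifying top-ranked candidates is within a constant factor of optimal when that function is monotone. We hold the draw size fixed, match second-stage calls and assume no monotonicity in our upper bounds.

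**Dependence on the budget.** Misra et al. (2026) bound the number of turning points of the Best-of-N curve, and Yano et al. (2026) classify its limits by the score tails of correct and incorrect answers. Both concern the pick alone. Kwa et al. (2024) show that heavy-tailed reward error defeats KL regularisation. Our test concerns the tail of the gold and the ordering of two second stages.

**Concomitants and records.** The best gold on a fixed list is a maximum of concomitants. Nagaraja & David (1994), Joshi & Nagaraja (1995) and Khorrami Chokami & Kratz (2023) derive its law and, under tail assumptions, its limits. Equation (2) below uses the conditioning argument of that literature. We know of no earlier inequality that compares the two lists across budgets.

Several ingredients are classical. The weights $1/N$ are suggested by Ignatov's theorem that the record processes of all ranks have the same law (Goldie & Rogers, 1984). The function $V_N$ below is an additive form of the correlation gap for a cardinality cap (Yan, 2011), and we bound it by de Moivre's identity (Diaconis & Zabell, 1991). The exceptional set in Theorem 5.1 is handled as in Borel's growth lemma (Hayman, 1964).

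## 3 The Lead, Its Debt and Its Interest

**Setup.** Candidates for a prompt are i.i.d., and each has a proxy score and a gold reward $G$ with $\mathbb E|G|<\infty$. Break proxy ties by independent uniform keys, and let $U$ be the population mass ranked above a candidate. Then $U$ is uniform on $(0,1)$, and choosing a proxy for a given gold law means choosing a coupling of $U$ and $G$. The proxy is *monotone* if $\Pr(G>t\mid U=u)$ is non-increasing in $u$ for every $t$.

In a draw of $N$, the pick has the smallest $U$, and the $j$-th runner-up has exactly $j$ candidates above it. A list always contains the pick, and each further member costs one call. For a pass/fail gold a call is an exact verification; for a real-valued gold it is an exact comparison with the best member so far. The *gain* of a list is its expected best gold minus the expected gold of the pick. This is the oracle ceiling of Anonymous (2027).

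**The two rules.** Fix an integer $k\ge1$ and consider budgets $N\ge k+2$. The runners-up rule lists the first $k$ runners-up and has gain $F_k(N)$. Write $K_{N,u}\sim\mathrm{Bin}(N,u)$ and $Y_{N,u}=(K_{N,u}-1)_+$. The threshold shortlist lists every candidate with $U\le p$, where $p=p_N$ matches the expected calls:

$$\mathbb E Y_{N,p}=Np-1+(1-p)^N=k. \tag{1}$$

Thus $k<Np<k+1$. Its gain is $T_k(N)$. The *lead* and the *cumulative lead* are

$$d(N)=T_k(N)-F_k(N),\qquad S(A,B)=\sum_{N=A}^{B}\frac{d(N)}{N}.$$

The weights $1/N$ give each doubling of the budget roughly equal weight.

**Proposition 3.1 (One budget).** *For every proxy and gold,*
$$T_k(N)\le \frac{F_k(N)}{\Pr(K_{N-1,p}\le k\mid K_{N-1,p}\ge1)},$$
*and the factor is best possible for every $N$ and $k$.*

As $N\to\infty$ the factor tends to about $2.88$ at one call, and this limit tends to $2$ as $k\to\infty$. All proofs are in Section A.

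**The value of a call.** For a gold level $t$ put

$$h_t(u)=\Pr(G>t\mid U=u),\qquad \theta_t(u)=\frac1u\int_0^u h_t,\qquad q_t=1-\theta_t.$$

A candidate at $u$ improves on the best of $j$ candidates above it by $\phi_j(u)=\int_{\mathbb R}h_t(u)q_t(u)^j\,dt$ in expectation. This is non-increasing in $j$ and does not depend on $N$. With $\beta_j(u)=\Pr(K_{N-1,u}=j)$,

$$F_k(N)=N\int_0^1\sum_{j=1}^k\phi_j\beta_j\,du,\qquad T_k(N)=N\int_0^p\sum_{j\ge1}\phi_j\beta_j\,du. \tag{2}$$

Let the measure $\mu_j$ have density $N\beta_j$, restricted to $u>p$ when $1\le j\le k$ and to $u\le p$ when $j>k$. These measures count the calls that only one rule makes, so

$$d(N)=\sum_{j>k}\int\phi_j\,d\mu_j-\sum_{j=1}^k\int\phi_j\,d\mu_j. \tag{3}$$

**Debt and interest.** Let $V_N(u)=\min(\mathbb EY_{N,u},k)-\mathbb E\min(Y_{N,u},k)\ge0$. The *debt* $\Psi$ and the *interest* $I$ are

$$\Psi(N)=\int_0^1\phi_{k+1}(u)V_N(u)\frac{du}{u},\qquad I(N)=\sum_{j\ge1}\int|\phi_j-\phi_{k+1}|\,d\mu_j.$$

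The interest is what the threshold loses by trading calls at early ranks for calls at late ones.

**Theorem 3.2 (Bound across budgets).** *For every proxy and gold and every $N\ge k+2$,*
$$\frac{d(N)+I(N)}{N}\le\Psi(N)-\Psi(N-1),\qquad \Psi(N)\le F_{k+1}(N)-F_k(N). \tag{4}$$
*Consequently, for all $k+2\le A\le B$,*
$$S(A,B)\le F_{k+1}(B)-F_k(B). \tag{5}$$
*No coefficient smaller than one on the right of (5) works for all $k$.*

The proof uses only that $\phi_j$ is non-negative and non-increasing in $j$. It therefore also applies when the best gold is replaced by any integrable monotone submodular value of the list.

## 4 How Large a Lead Can a Bounded Gold Sustain?

For a gold in $[0,1]$, Equation (5) limits a lead held throughout $[A,B]$ to order $1/\ln(B/A)$. Accounting for the interest gives the true order and its constant. Let $Y_y=(\mathrm{Poisson}(y)-1)_+$, let $c$ solve $\mathbb EY_c=c-1+e^{-c}=k$, and put

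$$V(y)=\min(\mathbb EY_y,k)-\mathbb E\min(Y_y,k),\qquad \alpha=\int_0^\infty V(y)\frac{dy}{y},\qquad\sigma^2=\operatorname{Var}Y_c.$$

**Theorem 4.1 (Bounded golds).** *Fix $k$ and consider golds in $[0,1]$.*

*(a) For every proxy, gold and $A\ge k+2$, we have $S(A,B)\le0$ for all sufficiently large $B$.*

*(b) As $A\to\infty$ and $B/A\to\infty$,*
$$\sup_{\text{proxy, gold}}\ \min_{A\le N\le B}d(N)\ \sim\ \frac{C_k}{\ln^2(B/A)},\qquad C_k=\frac{\pi^2\alpha^2}{2\sigma^2}.$$
*The same holds when the supremum is restricted to pass/fail golds and monotone proxies.*

At one call $\alpha\approx0.405$, $\sigma^2\approx1.391$ and $C_1\approx0.58$. The factor $\pi^2$ comes from a Riccati equation. Over long blocks of budgets the interest is, to leading order, at least $\kappa\Psi^2$, where $\kappa=\sigma^2/(2\alpha^2)$. A lead of $\delta$ then makes the debt grow in $\ln N$ like a solution of $x'=\delta+\kappa x^2$, which blows up within time $\pi/(2\sqrt{\delta\kappa})$.

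**Matching the calls is essential.** Anonymous (2027, Table 1) also find fixed lists ahead when the expected number of candidates above the threshold equals the list size, here $p=(k+1)/N$. That comparison obeys no such law. Take a pass/fail gold with pass rate $\theta$ and an independent proxy. By (2) the fixed list gains at most $\theta k$, while this threshold gains at least $\theta\,(k+(1-p)^N)-\theta^2(k+1)^2/2$. Since $(1-p)^N$ is bounded away from zero, for small $\theta$ the threshold leads by a fixed margin at every budget.

## 5 When the Lead Can Last Forever

An unbounded gold can spread the debt over more and more gold levels, which lowers the interest. The range available for this is measured by $m(N)=1+\mathbb E\max_{i\le N}|G_i|$.

**Theorem 5.1 (Tail test).** *Fix $k$ and an integrable gold law.*

*(a) For every proxy and every $A\ge k+2$,*
$$\sum_{B\ge A:\ S(A,B)>0}\frac1{B\,m(B^2)}<\infty.$$

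*(b) Suppose the gold is bounded below or symmetric. Some proxy has $d(N)>0$ for all sufficiently large $N$ if and only if*
$$\sum_{N\ge1}\frac1{N\,m(N)}<\infty. \tag{6}$$

The test does not depend on $k$. The series diverges for Gaussian and exponential golds. For these, part (a) says that the budgets with a positive cumulative lead carry only a finite part of an infinite total weight, whatever the proxy. The series converges for lognormal golds, integrable Pareto golds and Weibull golds of shape below one. A non-negative gold with upper tail $\exp(-t/(\ln t)^b)$ has $m(N)\asymp\ln N(\ln\ln N)^b$, so it admits a permanent lead exactly when $b>1$.

The proxy built for part (b) need not be monotone. The exponential tail remains critical on the Weibull scale even among monotone proxies.

**Proposition 5.2 (A monotone proxy with a permanent lead).** *For every $k$ and $0<\nu\le1$ there are a constant $\lambda>1$, a non-negative gold with*
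$$\exp\big(-\lambda t^{1/(1+\nu)}\big)\le\Pr(G>t)\le\exp\big(-t^{1/(1+\nu)}\big)\qquad(t\ge0),$$
*and a monotone proxy, such that $d(N)>0$ for all sufficiently large $N$.*

**Scope.** The upper bounds also hold for leads averaged over prompts, with a threshold per prompt and $m$ averaged likewise: in each proof, integrate over prompt and level together. All results concern i.i.d. draws and a population threshold. We do not claim them for the finite-pool subset protocol under which Anonymous (2027) take their measurements.

## 6 Conclusion

At equal expected calls, the threshold shortlist can win at any chosen budget, but the results at different budgets constrain one another. Its cumulative lead never exceeds the value of one more call. Under a bounded gold that lead is always repaid, and the margin it can sustain falls as the inverse square of the logarithmic range. For a given gold that is bounded below or symmetric, the series (6) decides whether repayment can be postponed forever.

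## A Proofs

### A.1 The gain formula and one budget

Both lists are top segments of the draw. The best gold on such a list, minus the pick's, is the sum over its runners-up of
$$(G-M)_+=\int_{\mathbb R}\mathbf 1\{M\le t<G\}\,dt,$$
where $M$ is the best gold ranked above that runner-up. Given that a specified candidate is at $u$, exactly $j$ others are above it with probability $\beta_j(u)$, and they are i.i.d. from the law conditioned on $U<u$. Summing over the $N$ candidates gives (2). Both gains are at most $2N\,\mathbb E|G|$.

Put $\mu_+=\sum_{j>k}\mu_j$ and $\mu_-=\sum_{j=1}^k\mu_j$. The function $N\beta_j$ is the density of the $(j+1)$-th smallest $U$, so $\int_0^uN\beta_j=\Pr(Y_{N,u}\ge j)$ for $j\ge1$. Writing $|\mu|$ for total mass, we obtain

$$|\mu_j|=\begin{cases}\Pr(Y_{N,p}<j),&j\le k,\\ \Pr(Y_{N,p}\ge j),&j>k,\end{cases}\qquad(\mu_+-\mu_-)[0,u]=V_N(u). \tag{7}$$

In particular $|\mu_+|=|\mu_-|$, since $V_N(1)=0$. Equation (1) also gives $Np_N\to c$.

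**Proof of Proposition 3.1.** Since $\phi_j$ is non-increasing in $j$,
$$\sum_{j=1}^k\phi_j\beta_j\ \ge\ \frac{\sum_{j=1}^k\beta_j}{\sum_{j\ge1}\beta_j}\,\sum_{j\ge1}\phi_j\beta_j.$$
The fraction is non-increasing in $u$, because $\beta_j/\beta_k$ increases for $j>k$ and decreases for $j<k$. Bound it below by its value at $p$ and integrate over $[0,p]$.

For sharpness take $G=\mathbf 1\{p-\varepsilon\le U\le p\}$. As $\varepsilon\to0$, each $\phi_j$ tends to one uniformly on this interval and vanishes elsewhere. Hence $F_k/T_k$ tends to the fraction at $p$. ∎

### A.2 Debt and interest

**Proof of Theorem 3.2.** *One step.* By (3) and the monotonicity of $\phi_j$ in $j$,
$$d(N)+I(N)=\int\phi_{k+1}\,d(\mu_+-\mu_-)=N\int_0^1\phi_{k+1}\Big[\mathbf 1\{u\le p\}\sum_{j\ge1}\beta_j-\sum_{j=1}^k\beta_j\Big]du.$$
Adding an $N$-th candidate to a draw of $N-1$ gives
$$\mathbb EY_{N,u}-\mathbb EY_{N-1,u}=u\sum_{j\ge1}\beta_j,\qquad \mathbb E\min(Y_{N,u},k)-\mathbb E\min(Y_{N-1,u},k)=u\sum_{j=1}^k\beta_j.$$
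For $u\le p$ both means in the first identity are at most $k$. For $u>p$ the capped mean $\min(\mathbb EY_{N,u},k)$ is still non-decreasing in $N$. In either case the bracket is at most $(V_N-V_{N-1})/u$, which proves the first inequality in (4).

*The size of the debt.* Write $K=K_{N,u}$ and $Y=Y_{N,u}$. Then
$$V_N=\min\{\mathbb E(Y-k)_+,\ \mathbb E(k-Y)_+\}.$$
If $Nu\le k+1$, the first term is at most $\mathbb E[K-Nu;\,K\ge k+2]$. Otherwise the second is at most $\mathbb E[Nu-K;\,K\le k+1]$, which is the same number. Now
$$\mathbb E[K;\,K\ge k+2]=Nu\sum_{j\ge k+1}\beta_j,\qquad\Pr(K\ge k+2)=u\beta_{k+1}+\sum_{j\ge k+2}\beta_j,$$
so
$$V_N(u)\le\mathbb E[K-Nu;\,K\ge k+2]=Nu(1-u)\beta_{k+1}(u). \tag{8}$$
Thus $\Psi(N)\le N\int\phi_{k+1}\beta_{k+1}\,du=F_{k+1}(N)-F_k(N)$. Also $\Psi(k+1)=0$, so every debt in (4) is finite. Summing (4) and dropping $\Psi(A-1)\ge0$ gives
$$S(A,B)+J(B)\le\Psi(B),\qquad J(B):=\sum_{N=A}^B\frac{I(N)}N, \tag{9}$$
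and (5) follows.

*Sharpness.* Take $p=p_B$ and $G=\mathbf 1\{p-\varepsilon\le U\le p\}$. For $N\le B$ we have $p_N\ge p$, so $d(N)/(N\varepsilon)\to\Pr(K_{N-1,p}>k)$ as $\varepsilon\to0$. From $A=k+2$ to $B$ these limits sum to $\mathbb E(K_{B,p}-k-1)_+/p$. The right side of (5), divided by $\varepsilon$, tends to $B\beta_{k+1}(p)$. By (1) and the identity in (8), the ratio of the two sides tends to
$$1-p-\frac{(1-p)^B\Pr(K_{B,p}\ge k+2)}{Bp\,\beta_{k+1}(p)}.$$
As $B\to\infty$ the numerator is at most $e^{-k}$, and the denominator has a limit of order $\sqrt k$. Letting $k\to\infty$ sends the ratio to one. ∎

Write $\Psi_t$ and $I_t$ for the debt and interest with $h_tq_t^j$ in place of $\phi_j$. They belong to the gold $\mathbf 1\{G>t\}$ and integrate over $t$ to $\Psi$ and $I$. Since $Y\le\min\{K,\binom K2\}$,
$$V_N(u)\le\min\{k,\ Nu,\ (Nu)^2/2\}. \tag{10}$$

**Lemma A.1 (Interest is quadratic in the debt).** *Let $N\ge2k+4$, and let $\mathcal W\subseteq(0,1)$ be a Borel set on which $V_N(u)\le\eta Nu$. Then*
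$$\Big(\int_{\mathcal W}h_tq_t^{k+1}V_N\frac{du}u\Big)^2\le(4k+8)\,\eta\,I_t(N).$$
*In particular $\Psi_t(N)^2\le(4k+8)I_t(N)$.*

*Proof.* Drop the index $t$ from $h$, $q$ and $\theta$. By (8) and the ratio of consecutive binomial probabilities,
$$V_N\le\frac{N(k+2)}{N-k-2}\,\beta_{k+2}\le(2k+4)\beta_{k+2}.$$
For $u>p$ we have $Nu\ge1$, hence $\beta_0\le\beta_1$ and
$$V_N\le k\Pr(K_{N,u}\le k)\le k\sum_{j=0}^k\beta_j\le2k\sum_{j=1}^k\beta_j. \tag{11}$$
For $j\ne k+1$ we have $|q^j-q^{k+1}|\ge\theta q^{k+1}$. In $I_t$, keep the term $j=k+2$ on $u\le p$ and the terms $j\le k$ on $u>p$. With $w=hq^{k+1}V_N/u$ this gives
$$I_t(N)\ge\frac1{2k+4}\int_0^1Nu\,\theta(u)\,w(u)\,du.$$
On $\mathcal W$ we have $w\le\eta Nh$, so $Nu\,\theta(u)=\int_0^uNh\ge\eta^{-1}\int_{\mathcal W\cap[0,u]}w$. The displayed integral is therefore at least $(\int_{\mathcal W}w)^2/(2\eta)$. For the last claim take $\eta=1$, using (10). ∎

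Fix $A$ and let $\mathcal E=\{B\ge A:S(A,B)>0\}$. If $\mathcal E$ is infinite, choose $B_0\in\mathcal E$ with $B_0\ge2k+4$. Then $\Psi(B_0)>0$ by (9), so $I(B_0)>0$ by Lemma A.1. Hence
$$\Psi(B)>J(B)\ge J_0:=J(B_0)>0\qquad(B\in\mathcal E,\ B\ge B_0). \tag{12}$$

### A.3 Bounded golds

Here only the levels $t\in[0,1]$ contribute. We have $|d|\le1$, and $\Psi\le1$ by (4).

**Proof of Theorem 4.1(a).** Suppose $\mathcal E$ is infinite. By (12), $J$ is bounded by one. Lemma A.1 and Jensen's inequality in $t$ then give $\sum_N\Psi(N)^2/N<\infty$. But (4) gives $\Psi(N)-\Psi(N-1)\ge-1/N$. So $\Psi\ge J_0/2$ on $[B,Be^{J_0/2}]$ for each of the infinitely many $B$ in (12), and the series diverges. ∎

Part (b) needs the sharp constant $\kappa=\sigma^2/(2\alpha^2)$, which appears after summing over a block of budgets.

**Lemma A.2 (Interest over a block).** *For every $\varepsilon\in(0,1)$ there are $\ell$ and $n_0$ with the following property. For every real $n\ge n_0$, every proxy and every gold in $[0,1]$, the block $\mathcal B=\{N:n\le N<ne^\ell\}$ satisfies*
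$$\sum_{N\in\mathcal B}\frac{I(N)}N\ge(1-\varepsilon)\frac\kappa\ell\Big(\sum_{N\in\mathcal B}\frac{\Psi(N)}N\Big)^2.$$

*Proof.* By Jensen's inequality it suffices to treat one level, whose index we drop. Let $H$ be the left side and let $\psi=hq^{k+1}$. We choose a small $\varepsilon'>0$, then a large $D\ge k+2$, then a large $\ell>2\ln D$, and finally $n_0$.

Put $\mathcal U=[De^{-\ell}/n,\ 1/(Dn)]$. Call $(N,u)$ *central* if $u\in\mathcal U$ and $1/D\le Nu<D$. A central pair has $N\in\mathcal B$.

*Non-central debt.* For a non-central pair with $N\in\mathcal B$, either $Nu\notin[1/D,D)$ or $N$ is within a factor $D^2$ of an end of the block. In the first case (10) lets us apply Lemma A.1 with $\eta=k/D$, and in the second we take $\eta=1$. By Cauchy–Schwarz in $N$, these pairs contribute at most
$$C\sqrt{H\ell/D}+C\sqrt{H\ln D}$$
to $\sum_{\mathcal B}\Psi(N)/N$, where $C$ depends only on $k$.

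*Central debt.* For $u\in\mathcal U$, the sum of $V_N(u)/N$ over central $N$ is a Riemann sum in $y=Nu$ with mesh $u$. Poisson approximation is uniform on $y\le D$, so as $u\to0$ the sum tends to $\int_{1/D}^DV(y)\,dy/y<\alpha$. For large $n_0$ the central contribution is therefore at most $\alpha z$, where $z=\int_{\mathcal U}\psi\,du/u$.

*Central interest.* Keeping only central pairs gives
$$H\ge\int_{\mathcal U}h\sum_{j\ge1}|q^j-q^{k+1}|\,\omega_j(u)\frac{du}u.$$
Here $\omega_j(u)$ sums $u\beta_j(u)$ over the central $N$ with $u>p_N$ if $j\le k$, and over those with $u\le p_N$ if $j>k$. These are again Riemann sums. As $u\to0$ and then $D\to\infty$, they tend to $\omega_j=\Pr(Y_c<j)$ and $\omega_j=\Pr(Y_c\ge j)$ respectively. Put $Z=Y_c-k$. Since $\mathbb EZ=0$, for $0<q<1$ we have
$$\sum_{j\ge1}|q^j-q^{k+1}|\,\omega_j=\sum_{j=1}^kq^j-\mathbb E\sum_{j=1}^{Y_c}q^j=\frac{q^{k+1}}\theta\big(\mathbb Eq^Z-1\big).$$

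The Poisson moments and $c=k+1-e^{-c}>k+\frac12$ give
$$\mathbb E[Z(Z-1)(Z-2)]=e^{-c}(3k^2+6k+1)-2c-e^{-3c}<10e^{-3/2}-3<0.$$
For integer $Z$ the fourth derivative of $q^Z$ is non-negative. Taylor's theorem at $q=1$ thus yields $\mathbb Eq^Z-1\ge\sigma^2\theta^2/2$, so the limiting sum is at least $\sigma^2\theta q^{k+1}/2$.

For $j>k$ we have $|q^j-q^{k+1}|\le j\theta q^{k+1}$, and $\sum_jj\omega_j<\infty$. Up to an arbitrarily small multiple of $\theta q^{k+1}$, only finitely many $j$ therefore matter, uniformly in $q$. For large $D$ and $n_0$ we conclude that
$$H\ge(1-\varepsilon')\frac{\sigma^2}2\int_{\mathcal U}\psi\,\theta\,\frac{du}u.$$

*An energy bound.* In the variable $s=\ln(1/u)$, the set $\mathcal U$ is an interval of length at most $\ell-2$. Since $h\ge\psi$, we have $\theta(s)\ge\int_{r\in\mathcal U,\,r>s}e^{s-r}\psi(r)\,dr$. Hence
$$\int_{\mathcal U}\psi\theta\,ds\ge\tfrac12\langle\psi,\psi\rangle,$$
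where $\langle\cdot,\cdot\rangle$ is the positive semidefinite form on measures on $\mathcal U$ with kernel $e^{-|r-s|}$. Let $\chi$ be Lebesgue measure on the interval plus a unit atom at each end. Then $\int e^{-|r-s|}\chi(dr)=2$ throughout the interval, so $\langle\psi,\chi\rangle=2z$ and $\langle\chi,\chi\rangle\le2\ell$. Cauchy–Schwarz gives $\int_{\mathcal U}\psi\theta\,ds\ge z^2/\ell$.

Combining the estimates,
$$\sum_{N\in\mathcal B}\frac{\Psi(N)}N\le\sqrt{\ell H}\,\Big(\frac1{\sqrt{(1-\varepsilon')\kappa}}+\frac C{\sqrt D}+C\sqrt{\frac{\ln D}\ell}\Big).$$
Choosing the parameters in the stated order proves the lemma. ∎

**Proof of Theorem 4.1(b).** Write $L=\ln(B/A)$.

*Upper bound.* Suppose $d(N)\ge\delta>0$ on $[A,B]$. Fix $\varepsilon$, and take $\ell$ and $n_0$ from Lemma A.2. Let $A\ge n_0$ be so large that every block beyond $A$ has $\sum_{\mathcal B}1/N\ge(1-\varepsilon)\ell$. For $0\le i\le\lfloor L/\ell\rfloor$ put
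$$X_i=\sum_{A\le N<Ae^{i\ell}}\frac{\delta+I(N)}N.$$
By (9), $X_i\le\Psi(N)\le1$ whenever $Ae^{i\ell}\le N\le B$. Lemma A.2 therefore gives
$$X_{i+1}\ge X_i+\ell'(\delta+\kappa X_i^2),\qquad\ell'=(1-\varepsilon)^3\ell.$$
Let $x_i$ solve this recursion with equality from $x_0=0$. Then $x_i\le X_i\le1$, and
$$\delta+\kappa x_{i+1}^2=(\delta+\kappa x_i^2)\big(1+\kappa\ell'(x_i+x_{i+1})\big).$$

Put $\xi=\varepsilon/(2\kappa\ell')$. A step with $x_{i+1}\le\xi$ satisfies
$$\int_{x_i}^{x_{i+1}}\frac{dx}{\delta+\kappa x^2}\ge\frac{\ell'}{1+\varepsilon},$$
while the integral over $(0,\infty)$ is $\pi/(2\sqrt{\delta\kappa})$. At most one step crosses $\xi$, and at most $1/(\ell'\kappa\xi^2)$ start above it. Counting steps,
$$L\le\frac{1+\varepsilon}{(1-\varepsilon)^3}\cdot\frac\pi{2\sqrt{\delta\kappa}}+O_{k,\varepsilon}(1).$$
Letting $L\to\infty$ and then $\varepsilon\to0$ gives $\limsup L^2\delta\le\pi^2/(4\kappa)=C_k$.

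*Lower bound.* Fix $b,b'>0$ with $b+b'<\pi/2$. Choose a non-negative, non-decreasing, bounded $C^2$ function $\Theta$ on $\mathbb R$, with bounded first and second derivatives, such that
$$\Theta(x)=\frac{2\alpha b}{\sigma^2}\tan(bx+b')\qquad(0\le x\le1).$$
For large $L$, let a candidate at $u$ pass with probability $h(u)=L^{-1}\Theta\big(L^{-1}\ln\frac1{Au}\big)$. This proxy is monotone.

For $N\in[A,B]$ put $x=L^{-1}\ln(N/A)$ and $y=Nu$. We have $|\theta-h|\le\|\Theta'\|_\infty L^{-2}$ and $\phi_j=h-jh\theta+O(j^2L^{-3})$. Taylor's theorem then gives, uniformly,
$$\phi_j(u)=\frac{\Theta(x)}L-\frac{\Theta'(x)\ln y+j\,\Theta(x)^2}{L^2}+O\Big(\frac{j^2+\ln^2y}{L^3}\Big).$$

Insert this in (3). In the variable $y$, for $N\ge2k+4$, the density of $\mu_j$ is at most $\mathbf 1\{y\le k+1\}\,y^j/j!$ when $j>k$, and at most $\mathbf 1\{y\ge1\}\,y^ke^{-y/2}$ when $j\le k$. So the remainder contributes $O(L^{-3})$. The first term cancels because $|\mu_+|=|\mu_-|$. By (7), as $N\to\infty$,
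$$-\int\ln y\,d(\mu_+-\mu_-)=\int_0^1V_N\frac{du}u\to\alpha,\qquad\sum_{j>k}j|\mu_j|-\sum_{j=1}^kj|\mu_j|=\frac{\operatorname{Var}Y_{N,p}}2\to\frac{\sigma^2}2.$$
The first limit is by dominated convergence, using (10) and (11). Hence, uniformly on $[A,B]$,
$$L^2d(N)=\alpha\Theta'(x)-\frac{\sigma^2}2\Theta(x)^2+o(1)=\frac{2\alpha^2b^2}{\sigma^2}+o(1).$$
Let $b\uparrow\pi/2$. ∎

### A.4 Unbounded golds

**Proof of Theorem 5.1(a).** Let $\tau(t)=\Pr(|G|\ge|t|)$. By (4), $\Psi_t(N)$ is at most the probability that the highest-ranked candidate with $G>t$ is the $(k+1)$-th runner-up. That event needs a drawn gold above $t$ and another at most $t$, so $\Psi_t(N)\le N\tau(t)$.

Since $1-(1-\tau)^n\ge\frac12\min(1,n\tau)$, we have $\int_{\mathbb R}\min(1,n\tau(t))\,dt\le4m(n)$. Take $n=N^2$. On the levels with $N^2\tau(t)\ge1$ apply Cauchy–Schwarz and Lemma A.1, and on the others use $\Psi_t\le N\tau$. For $N\ge2k+4$ this gives
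$$\Psi(N)\le4\sqrt{(k+2)\,m(N^2)\,I(N)}+\frac{4m(N^2)}N.$$

We may assume that $\mathcal E$ is infinite and use (12). Let $B\in\mathcal E$ with $B>B_0$. If $8m(B^2)>BJ_0$, then $1/(Bm(B^2))<8/(J_0B^2)$, and these terms are summable. Otherwise the last display gives $J(B)^2\le64(k+2)\,m(B^2)\,I(B)$, so
$$\frac1{B\,m(B^2)}\le64(k+2)\frac{J(B)-J(B-1)}{J(B)^2}\le64(k+2)\Big(\frac1{J(B-1)}-\frac1{J(B)}\Big).$$
These terms sum to at most $64(k+2)/J_0$. ∎

Both constructions of a permanent lead use the following criterion.

**Lemma A.3 (A criterion for a permanent lead).** *Put $\varepsilon_k=V(c/2)/(4(k+1)(k+2))>0$. Suppose that on some interval $(0,u_0]$ there is a $C^1$ function $a\ge0$ such that $f(u):=-ua'(u)$ is positive, $\ln f$ is 1-Lipschitz in $\ln u$, and*
$$a-j\varepsilon_kf\le\phi_j\le a+\varepsilon_kf\qquad(j\ge1).$$
*Then $d(N)>0$ for all sufficiently large $N$.*

*Proof.* Take $N$ so large that $p<u_0$. The ratio $f(u)/f(p)$ lies between $u/p$ and $p/u$, so $a(p/2)-a(p)\ge f(p)/2$. Using $\sum_jj\beta_j\le Nu$ and (7),
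$$\sum_{j>k}\int\phi_j\,d\mu_j\ge a(p)|\mu_+|+\tfrac12f(p)V_N(p/2)-\varepsilon_k(Np)^2f(p).$$
Since $\int_0^1uN\beta_j\,du=(j+1)/(N+1)$ and $Np>k$, we have $\int(u/p)\,d\mu_-\le k+1$. Hence
$$\sum_{j=1}^k\int_p^{u_0}\phi_j\,d\mu_j\le a(p)|\mu_-|+\varepsilon_k(k+1)f(p).$$

On $(u_0,1)$ the density of $\mu_-$ is exponentially small in $N$. There $\phi_j(u)\le\mathbb E[\,|G|\mid U=u]+\mathbb E|G|/u_0$, which is integrable. As $f(p)\ge f(u_0)/N$, this range contributes $o(f(p))$.

Finally $|\mu_+|=|\mu_-|$, $Np<k+1$ and $V_N(p/2)\to V(c/2)$. Equation (3) gives $d(N)\ge f(p)\,(V(c/2)/4-o(1))$. ∎

**Proof of Theorem 5.1(b).** *Necessity.* If $d(N)>0$ for all $N\ge A$, part (a) gives $\sum_B1/(Bm(B^2))<\infty$. As $m$ is non-decreasing, the integral test and the substitution $N=B^2$ turn this into (6).

*Sufficiency.* Assume (6). Write the gold as $Q(W)$, with $W$ uniform on $(0,1)$ and $Q$ non-increasing. Shifting the gold affects neither $d$ nor (6), so assume $Q(1/2)=0$. Let $\bar Q(v)=v^{-1}\int_0^vQ$. For $N\ge2$,
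$$\mathbb E\max_{i\le N}(G_i)_+\le Q(1/N)+N\,\mathbb E\big(G-Q(1/N)\big)_+=\bar Q(1/N).$$
The original gold is bounded below or symmetric, so $m(N)=O(1+\bar Q(1/N))$. Thus (6) forces $\bar Q(v)\to\infty$ as $v\to0$, and $\int_0^{1/2}dv/(v\bar Q(v))<\infty$. For $u\le1/4$ define
$$\gamma(u)=\frac1{\bar Q(\sqrt u)},\qquad\Gamma(u)=\int_0^u\gamma(v)\frac{dv}v<\infty.$$
The function $\gamma$ is continuous and non-decreasing, and $\gamma(u)/\sqrt u=1/\int_0^{\sqrt u}Q$ is non-increasing. Hence $\Gamma\ge2\gamma$, and both $\ln\gamma$ and $\ln\Gamma$ have slopes in $[0,\frac12]$ as functions of $\ln u$.

*The coupling.* Let $\zeta=\min(1,\varepsilon_k/2)$ and $\rho=\zeta\gamma/\Gamma\le\frac12$. Given $U=u\le1/4$, mark the candidate with probability $\rho(u)$. Give a marked candidate $W$ uniform on $(0,\sqrt u)$, and an unmarked one $W=\frac12+u$.

The resulting sub-probability law of $W$ has density at most $\int_0^{1/4}u^{-1/2}du=1$ on $(0,\frac12)$, and at most one elsewhere. Given $U>1/4$, draw $W$ from the complementary density, normalised. Then $W$ is uniform, so $G=Q(W)$ has the prescribed law.

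*The value of a call.* Consider $u\le1/4$. Marked golds are non-negative with mean $1/\gamma(u)$. Unmarked golds lie in $[Q(3/4),0]$ and are non-increasing in $u$, so an unmarked candidate never improves on one above it. Since $\ln\rho$ is $\frac12$-Lipschitz in $\ln u$, a candidate ranked above $u$ is marked with probability $u^{-1}\int_0^u\rho\le2\rho(u)$.

Put $a=\rho/\gamma=\zeta/\Gamma$. A marked candidate with no marked one above it improves the best gold by at least its own gold. It never improves it by more than its own gold plus $|Q(3/4)|$. Therefore
$$a(1-2j\rho)\le\phi_j\le a+|Q(3/4)|\,\rho.$$
Here $f=-ua'=\zeta\gamma/\Gamma^2$, so $\ln f$ has slopes in $[-1,\frac12]$. Moreover $a\rho=\zeta f$ and $\rho=\Gamma f$. Since $2\zeta\le\varepsilon_k$ and $\Gamma(u)\to0$ as $u\to0$, Lemma A.3 applies for small $u_0$. ∎

**Proof of Proposition 5.2.** Let $s=\ln(1/U)$, a standard exponential variable, and let $W$ be an independent uniform. For $\lambda>1$ and $0<\zeta\le1$ put
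$$G=\operatorname{median}\{s/\lambda,\ \zeta/W,\ s\}^{1+\nu}.$$
This is non-decreasing in $s$, so the proxy is monotone. The tail bounds follow from $(s/\lambda)^{1+\nu}\le G\le s^{1+\nu}$.

Fix $u$ with $s\ge\lambda$ and write $t=r^{1+\nu}$. Negative levels and levels with $r<s/\lambda$ have $q_t=0$, and levels with $r\ge s$ have $h_t=0$. In between, $h_t=\zeta/r$ and $q_t=(1-\zeta/r)(1-e^{s-\lambda r})$. Thus
$$\phi_j=(1+\nu)\zeta\int_{s/\lambda}^sr^{\nu-1}q_t^j\,dr.$$
Let $a$ be the same expression with $q_t$ replaced by one. Then $f=(1+\nu)\zeta(1-\lambda^{-\nu})s^{\nu-1}$, and $\ln f$ is 1-Lipschitz in $s$ for $s\ge\lambda$. Using $1-q_t^j\le j(\zeta/r+e^{s-\lambda r})$ and $r^{\nu-1}\le(s/\lambda)^{\nu-1}$,
$$0\le a-\phi_j\le jf\,\frac{\zeta\lambda^{1-\nu}\ln\lambda+\lambda^{-\nu}}{1-\lambda^{-\nu}}.$$
Choose $\lambda$ large and then $\zeta$ small, so that the fraction is at most $\varepsilon_k$. Lemma A.3 applies with $u_0=e^{-\lambda}$. ∎
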